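\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}

\title{Fastest rates of Kullback--Leibler approximation by finite Gaussian mixtures for densities with zero regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $E_m(f)$ be the least Kullback--Leibler (KL) error with which a density $f$ on $\R^d$ can be approximated by a mixture of $m$ Gaussians with unrestricted means and covariances. We determine, up to the constant in the exponent, the fastest rate that is compatible with $f$ vanishing on a set of positive measure. There is a constant $C=C(d)$ such that the bound $E_m(f)\le\exp(-Cm/\log\log m)$, for all large $m$, forces $f>0$ almost everywhere. A smooth density supported in a slab satisfies this bound with a smaller constant. Similarly, the bound $E_m(f)\le\exp(-C\sqrt m)$, for all large $m$, forces $\{f>0\}$ to be open up to a null set, and a density carried by a nowhere dense set satisfies it with a smaller constant. Neither implication assumes any regularity of $f$, and both fail if the bound holds only along a subsequence. When the components share a covariance matrix, the threshold for zero regions is different, and for monotone subquadratic component budgets we identify it exactly by a series test.
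\end{abstract}

\medskip
\noindent\textbf{Keywords.} Gaussian kernel; finite mixture models; Kullback--Leibler divergence; lower bounds; quasianalyticity

\section{Introduction}\label{sec:intro}

Finite Gaussian mixture models (GMMs) are a standard tool for approximating probability densities. A GMM with at most $m$ components on $\R^d$ is a density
\[
g(x)=\sum_{j=1}^m\pi_j\,\varphi(x;\mu_j,\Sigma_j),
\qquad \pi_j\ge0,\quad \sum_{j=1}^m\pi_j=1,
\]
where $\varphi(\cdot;\mu,\Sigma)$ is the Gaussian density with mean $\mu\in\R^d$ and covariance $\Sigma\succ0$. We write $\mathcal M_m$ for the class of these densities and, for a target density $f$, put
\[
E_m(f)=\inf_{g\in\mathcal M_m}\KL(f\|g),
\qquad
\KL(f\|g)=\int_{\R^d}f\log\!\left(\frac fg\right)\dd x.
\]

Every GMM is positive everywhere, but a KL limit of GMMs need not be. Building on \citet{NoretsPelenis2012}, \citet{Nguyen2026} proves that $E_m(f)\to0$ is equivalent to a finite second moment on two classes. The class $\mathcal F_{\mathrm{Ent}}$ consists of the continuous strictly positive densities with $\int f\log_+f<\infty$, whereas the support-aware class $\mathcal F_{\mathrm{CSSA}}$ allows zero regions. The same paper shows that the uniform density on a fat Cantor set is approximable as well, and it lists both the treatment of zeros and the derivation of rates among its open directions. At the qualitative level, therefore, full support, support with gaps and nowhere dense support behave alike. We ask how far these results can be made quantitative. For each kind of support, what is the fastest rate at which \emph{any} density with such a support can be approximated?

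The existing rate theory begins with a prescribed target or class of targets. Polynomial rates under smoothness assumptions appear in \citet{Kruijer2010}, \citet{Maugis2013} and \citet{NguyenEtAl2025}. For targets that are themselves Gaussian location mixtures, and approximants with the same fixed variance, \citet{MaWuYang2024} prove matching upper and lower bounds. Their error is $\exp(-cm\log m)$ for compactly supported mixing distributions, so very fast rates do occur for positive targets. The closest lower bound with free variances is due to \citet{Darrow2026}, who finds the sharp root-exponential rate of uniform approximation of piecewise analytic functions on an interval by signed Gaussian sums. That argument counts the terms needed near each join and at each range of scales. In our problem there need be no join or other prescribed singularity, since the target may be designed, at every scale, to suit its approximants.

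Questions of this type belong to the theory of quasianalytic classes. By a theorem of \citet{Beurling1989}, a nonzero continuous function on an interval cannot vanish on a set of positive measure if its best polynomial approximation errors $e_m$ satisfy $\sum_m m^{-2}\log_+(1/e_m)=\infty$. In Bernstein's classes, exponential decay along a subsequence is enough; see \citet{Borichev2004}. From that theory we borrow the strategy of comparing successive approximants. We know of no earlier result of this kind for Gaussian mixtures.

This manuscript makes three contributions. First, we show that the critical rate for zero regions is
\[
\exp\!\left(-\Theta\!\left(\frac{m}{\log\log m}\right)\right).
\]
If $E_m(f)$ obeys such a bound for all large $m$, with a large enough constant depending on $d$, then $f>0$ almost everywhere and $1/f$ is locally integrable (Theorem~\ref{thm:lower}(a)). With a smaller constant, the bound is attained by a smooth compactly supported density on the line, which belongs to $\mathcal F_{\mathrm{CSSA}}$ (Theorem~\ref{thm:examples}(a)). Thus a zero region always rules out exponential convergence, but it may cost only a factor $\log\log m$ in the exponent.

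Second, we show that, in the same sense, the critical rate for nowhere dense support is
\[
\exp\!\left(-\Theta(\sqrt m)\right).
\]
A large constant forces $\{f>0\}$ to be open up to a null set, and a small constant is attained by a density carried by a fat Cantor set (Theorems~\ref{thm:lower}(b) and~\ref{thm:examples}(b)). Both examples extend to every dimension on multiplication by a Gaussian factor.

Third, we treat mixtures whose components share one covariance matrix, which may depend on the accuracy. Let $\Lambda\ge1$ be nondecreasing with $\Lambda(n)=o(n)$. Then some density with a zero region can be approximated within $e^{-n}$ by $O(n\Lambda(n))$ such components if and only if $\sum_n1/(n\Lambda(n))<\infty$ (Theorem~\ref{thm:common} and Proposition~\ref{prop:common}). In particular, $O(n\log n)$ components with a common covariance never suffice, while $O(n\log\log n)$ components with free covariances can.

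Section~\ref{sec:notation} fixes notation. Section~\ref{sec:meta} shows that positivity propagates along a rapidly converging sequence of GMMs, and Section~\ref{sec:lower} deduces the lower bounds. Section~\ref{sec:examples} constructs the matching examples and shows that, unlike in the polynomial theory, a subsequence is not enough. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app:aux} contains the required facts about sign changes.

\section{Notation and technical preliminaries}\label{sec:notation}

We write $\lambda$ for Lebesgue measure, $B(x,r)$ for a closed Euclidean ball, $\log_+=\max\{\log,0\}$, and $\mathcal M=\bigcup_m\mathcal M_m$. A density has a \emph{zero region} if it vanishes on a set of positive measure. A \emph{fat Cantor set} is a compact nowhere dense subset of $[0,1]$ of positive measure. For an interval $J$, we write $|J|$ for its length and $cJ$ for the concentric interval of length $c|J|$.

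A \emph{term} is a positive multiple of a Gaussian density, and its \emph{mass} is its integral. A \emph{Gaussian sum} $g$ is a finite sum of terms, always taken with a specified representation, and $\#g$ is the number of terms. On $\R$, put $\varphi_\sigma(t)=\varphi(t;0,\sigma^2)$. The term $a\varphi_\sigma(\cdot-\mu)$ has \emph{centre} $\mu$ and \emph{width} $\sigma$. The restriction of a term with covariance $\Sigma$ to a line $t\mapsto y+t\theta$, where $\|\theta\|=1$, is a term on $\R$ of width $(\theta^\top\Sigma^{-1}\theta)^{-1/2}$.

If $0<s<\sigma$, $\tau^2=\sigma^2-s^2$ and $\beta=\tau^2/\sigma^2$, then completing the square gives
\begin{equation}\label{eq:product}
\varphi_\tau(y-\mu)\,\varphi_s(t-y)
=\varphi_\sigma(t-\mu)\,\varphi_{s\sqrt\beta}\bigl(y-(1-\beta)\mu-\beta t\bigr).
\end{equation}
We also use the tail bound $\int_{|t|>x}\varphi_1\le e^{-x^2/2}$ for $x\ge0$, and Pinsker's inequality $\|f-g\|_1^2\le2\KL(f\|g)$. A function has \emph{at most $r$ sign changes} if it does not take strictly alternating signs at any $r+2$ increasing points.

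In Sections~\ref{sec:meta} and~\ref{sec:lower} the dimension $d$ is fixed, and
\[
b=4d,\qquad \kappa=\sqrt{40(b+3)},\qquad A=100\kappa^2,\qquad n_k=A^k.
\]

\section{Propagation of positivity and a meta theorem}\label{sec:meta}

The argument follows approximants $g_k$ that have about $K_kn_k$ components and errors exponentially small in $n_k$. We show that an interval on which $g_k\ge e^{-n_k}$ persists at the next step and grows by a multiple of $4^{-K_k}$. A zero region can survive only if these increments are summable. This requires $K_k$ to reach the order $\log k$, which is the order of $\log\log n_k$.

\subsection{Wide components are inherited}

The first lemma says that a few narrow terms cannot replace a wide one. The remaining wide terms may be numerous, and it is the nonnegativity of their weights that controls them.

\begin{lemma}[Inheritance]\label{lem:inherit}
Let $n\ge3$ be an integer, let $J$ be a compact interval of length $2r>0$, and let $g,h$ be Gaussian sums on $\R$ with $\#h\le e^n$. Suppose that:
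\begin{enumerate}[label=\textnormal{(\roman*)}]
\item some term of $g$ is at least $e^{-n}$ throughout $J$;
\item $g$ and $h$ together have at most $n$ terms centred in the interior of $J$;
\item $\max\{g,h\}\le e^{bn}$ and $|g-h|\le e^{-3n}$ outside a set $S$ with $\lambda(S)<r/(6n)$.
\end{enumerate}
Then $h$ has a term of width at least $r/(\kappa\sqrt n)$ that is at least $e^{-4n}$ at some point of $J$.
\end{lemma}

\begin{proof}
After an affine change of the variable, we may assume that $J=[-1,1]$. Put $s=1/(\kappa\sqrt n)$ and write $g=g_{\mathrm w}+g_{\mathrm{in}}+g_{\mathrm{out}}$. Here $g_{\mathrm w}$ collects the terms of width at least $s$, $g_{\mathrm{in}}$ collects the other terms centred in $(-1,1)$, and $g_{\mathrm{out}}$ is the rest. Decompose $h$ in the same way.

Choose $t_+\in[3/4,1]\setminus S$. If $\mu\ge1$ and $|t|\le1/2$, then $(\mu-t)^2-(\mu-t_+)^2\ge1/16$. For a term with centre $\mu$ and width less than $s$, the value at $t$ is therefore at most $e^{-1/(32s^2)}\le e^{-(b+3)n}$ times the value at $t_+$. Summing over such terms, using (iii), and treating centres $\mu\le-1$ symmetrically, we obtain
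\begin{equation}\label{eq:out}
0\le g_{\mathrm{out}},\,h_{\mathrm{out}}\le2e^{-3n}\qquad\text{on }[-\tfrac12,\tfrac12].
\end{equation}

Let $\gamma=a\varphi_\sigma(\cdot-\mu)$ be the term in (i). Since $\log\gamma$ is quadratic and $\log\gamma(\pm1)\ge-n$,
\[
\log\gamma(t)\ge-n+\frac{1-t^2}{2\sigma^2}\qquad(t\in J).
\]
Evaluation at a point of $[-1/2,1/2]\setminus S$ gives $\sigma^{-2}\le8(b+1)n/3$, so $\sigma^2\ge2s^2$. Define $\tau$ and $\beta$ as in \eqref{eq:product}; then $\beta\ge1/2$. With $\omega=4\pi n$, let
\[
v(t)=\int_\R a\varphi_\tau(y-\mu)\cos\!\left(\frac{\omega\,(y-(1-\beta)\mu)}{\beta}\right)\varphi_s(t-y)\dd y.
\]
By \eqref{eq:product} and the formula for the Gaussian characteristic function,
\begin{equation}\label{eq:v}
v(t)=e^{-\omega^2s^2/(2\beta)}\,\gamma(t)\cos(\omega t),
\qquad\text{where}\quad
\frac{\omega^2s^2}{2\beta}\le\frac{16\pi^2n}{\kappa^2}\le n.
\end{equation}
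Because $1+\cos\ge0$, the function $\gamma+v$ is the convolution of $\varphi_s$ with a finite nonnegative measure. So is every other term of $g_{\mathrm w}$. By (ii) and Lemma~\ref{lem:signs}, the function
\[
\Psi=(g_{\mathrm w}+v)+(g_{\mathrm{in}}-h_{\mathrm{in}})
=v+(g-h)+h_{\mathrm w}+(h_{\mathrm{out}}-g_{\mathrm{out}})
\]
has at most $2n$ sign changes.

For each integer $i$ with $|i|\le2n-1$, the interval of length $1/(6n)$ centred at $i/(4n)$ lies in $[-1/2,1/2]$ and contains a point $t_i\notin S$. These points are increasing, and \eqref{eq:v} gives $(-1)^iv(t_i)\ge e^{-2n}/2$. If $h_{\mathrm w}\le e^{-3n}$ on $J$, then (iii) and \eqref{eq:out} yield
\[
|\Psi(t_i)-v(t_i)|\le4e^{-3n}<\tfrac12e^{-2n}.
\]
Then $\Psi$ would have at least $4n-2>2n$ sign changes. Hence $h_{\mathrm w}>e^{-3n}$ at some point of $J$, and one of its at most $e^n$ terms exceeds $e^{-4n}$ there.
\end{proof}

\begin{lemma}[Extension]\label{lem:extend}
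Let $n,r>0$, and let $\gamma$ be a term on $\R$ of width at least $r/(\kappa\sqrt n)$. Suppose that $\gamma(t_0)\ge e^{-4n}$ and that $\gamma\le e^{bn}$ outside a set of measure less than $r/2$. Then $\gamma\ge e^{-An}$ on $[t_0-10r,t_0+10r]$.
\end{lemma}

\begin{proof}
Assume that $t_0=0$ and $r=1$, and let $q=(\log\gamma)'(0)$. Then
\[
\log\gamma(t)\ge-4n+qt-\tfrac12\kappa^2nt^2\qquad(t\in\R).
\]
There is a point $t$ with $1/2\le|t|\le1$, $qt\ge0$ and $\gamma(t)\le e^{bn}$. Thus $|q|/2\le(b+4+\kappa^2/2)n\le\kappa^2n$. For $|t|\le10$, it follows that $\log\gamma(t)\ge-(4+70\kappa^2)n\ge-An$.
\end{proof}

\subsection{Propagation along a line}

We now consider Gaussian sums $g_k$ together with a nondecreasing real sequence $(K_k)$ such that
\begin{equation}\label{eq:budget}
1+\frac{\#g_k+\#g_{k+1}}{n_k}\le K_k\le\frac{n_k}2.
\end{equation}
Put $\eta_k=1/K_k$ if, for each $k$, the terms of $g_k$ share a covariance matrix, and put $\eta_k=4^{-K_k}$ otherwise. The exceptional set at step $k$ is
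\[
S_k=\bigl\{\max\{g_k,g_{k+1}\}>e^{bn_k}\bigr\}\cup\bigl\{|g_k-g_{k+1}|>e^{-3n_k}\bigr\}.
\]

\begin{proposition}\label{prop:line}
Let $j\ge1$, and let $(g_k)_{k\ge j}$ be Gaussian sums on $\R$ that satisfy \eqref{eq:budget} and $\lambda(S_k)\le e^{-2n_k}$ for all $k\ge j$. Put $\ell=e^{-n_j}$, and suppose that some term of $g_j$ is at least $e^{-n_j}$ on a compact interval $I$ with $|I|\ge\ell$. Then, for every $k\ge j$,
\[
g_k\ge e^{-n_k}\quad\text{on}\quad
I_k=\Bigl\{t:\dist(t,I)\le\ell\sum_{i=j}^{k-1}\eta_i\Bigr\}.
\]
\end{proposition}

\begin{proof}
A \emph{$k$-window} is a set $\{\gamma\ge e^{-n_k}\}$, where $\gamma$ is a term of $g_k$. It is a compact interval or empty. We prove by induction that $I_k$ is covered by at most $K_k$ $k$-windows. This holds for $k=j$. Assume it for $k$.

\emph{Subdivision.} Cut $I_k$ into at most $K_k$ nondegenerate compact intervals, each contained in a $k$-window. List the centres of the terms of $g_k$ and $g_{k+1}$ in nondecreasing order, with multiplicity, and cut again at every $n_k$-th entry that falls in $I_k$. By \eqref{eq:budget}, this leaves $P\le2K_k-1$ pieces, each with at most $n_k$ centres in its interior.

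Put $\delta=4^{-K_k}\ell$, and call a piece \emph{long} if its length is at least $\delta$. Since $n_k\ge A$, \eqref{eq:budget} gives
\[
\delta\ge(2e)^{-n_k}>12n_ke^{-2n_k},
\qquad
\#g_{k+1}\le n_k^2\le e^{n_k}.
\]
Lemma~\ref{lem:inherit} therefore applies to every long piece $J$, with $n=n_k$, $g=g_k$ and $h=g_{k+1}$. By Lemma~\ref{lem:extend}, the term that it provides has a $(k+1)$-window containing $5J$.

\emph{Covering.} We claim that every $t$ with $\dist(t,I_k)\le\delta$ lies in $3J$ for some long piece $J$. By symmetry, assume that $t$ is not to the right of the midpoint of $I_k$. Let $J_1,\dots,J_q$ be the pieces meeting $(t,\infty)$, from left to right, and put
\[
u_i=\max\{\delta,\dist(t,J_i)\},
\]
so that $u_1=\delta$. If $|J_i|\ge u_i$ for some $i$, then $J_i$ is long and $t\in3J_i$. Otherwise, the right endpoint of each $J_i$ is at distance less than $2u_i$ from $t$, whence $u_{i+1}\le2u_i$. The right endpoint of $I_k$ is then at distance less than $2^P\delta\le\ell/2$ from $t$. This contradicts $|I_k|\ge\ell$ and proves the claim.

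\emph{Counting.} Group the pieces into consecutive pairs, with at most one singleton left over. Select a longest member of each group, and retain it if it is long. If $J'$ is long and $J$ is the selected member of its group, then $J$ is retained and $3J'\subset5J$. Hence the intervals $5J$, with $J$ retained, cover the closed $\delta$-neighbourhood of $I_k$. There are at most $(P+1)/2\le K_{k+1}$ of them. This completes the induction when $\eta_k=4^{-K_k}$.

Suppose finally that the terms of $g_{k+1}$ have a common width. The longest piece is long, and its half-length satisfies $r^*\ge\ell/(4K_k)$. Lemma~\ref{lem:inherit}, applied to this piece, shows that the common width is at least $r^*/(\kappa\sqrt{n_k})$. For every retained $J$ we may thus use Lemma~\ref{lem:extend} with $r=r^*$. The resulting window contains all points within $4r^*\ge\ell/K_k$ of $5J$. This completes the induction when $\eta_k=1/K_k$.
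\end{proof}

\subsection{The meta theorem}

Restriction to suitably chosen lines carries the proposition to $\R^d$.

\begin{theorem}\label{thm:meta}
Let $p\in\mathbb N$ and $H=Ap+b+3$. Let $f$ be a density on $\R^d$, let $(K_k)$ be nondecreasing, and let $g_k\in\mathcal M$ satisfy \eqref{eq:budget} and
\[
\|f-g_k\|_1\le e^{-Hn_k}
\]
for all large $k$. Then there is an open set $U$ such that $f=0$ almost everywhere outside $U$, $f>0$ almost everywhere in $U$, and $1/f\in\mathcal L^p_{\mathrm{loc}}(U)$. If $\sum_k\eta_k=\infty$, then one may take $U=\R^d$.
\end{theorem}

\begin{proof}
Let $U$ be the union of all open balls $V$ such that $\inf_Vg_k\ge e^{-n_k}$ for all large $k$. All indices below are large enough for the hypotheses to apply.

\emph{Good lines.} Markov's inequality gives
\[
\lambda(S_k)\le2e^{-bn_k}+2e^{-(H-3)n_k}\le4e^{-4dn_k}.
\]
Call a line \emph{$j$-good} if, for every $k\ge j$, it meets $S_k$ in a set of length at most $e^{-2n_k}$. Fix $y\in\R^d$, let $\theta$ be uniform on the unit sphere, and let $l_k(\theta)$ be the length of $S_k\cap(y+\R\theta)$. With $v_d=\lambda(B(0,1))$, polar coordinates give
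\[
\lambda(S_k)=\frac{dv_d}2\,\mathbb E\int_\R\mathbf 1_{S_k}(y+t\theta)|t|^{d-1}\dd t
\ge v_d\,\mathbb E\bigl[(l_k(\theta)/2)^d\bigr].
\]
By Markov's inequality and a sum over $k\ge j$, the line $y+\R\theta$ fails to be $j$-good with probability at most $C_de^{-2dn_j}$. On the other hand, if $\|x-y\|\le R$, this line meets $B(x,e^{-n_j})$ with probability at least $c_{d,R}e^{-(d-1)n_j}$, where $c_{d,R}>0$. Consequently, there is an index $j(R)$, independent of $x$ and $y$, such that
\begin{equation}\label{eq:good}
\text{if }j\ge j(R)\text{ and }\|x-y\|\le R,\text{ some $j$-good line through $y$ meets }B(x,e^{-n_j}).
\end{equation}

\emph{Starting points.} Call $x$ a \emph{seed} if, for all large $j$, some term of $g_j$ is at least $e^{-n_j}$ on $B(x,2e^{-n_j})$. We show that almost every point of $\{f>0\}$ is a seed. The $\mathcal L^1$ errors are summable, so $g_j\to f$ almost everywhere. Also $\#g_j\le n_j^2$. Hence, for almost every $x$ with $f(x)>0$ and all large $j$, the point $x$ belongs to one of the convex sets $\Gamma=\{\gamma\ge e^{-n_j}\}$, where $\gamma$ is a term of $g_j$.

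Put $\varepsilon=2e^{-n_j}$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors. If $x\in\Gamma$ and $B(x,\varepsilon)\not\subset\Gamma$, then by convexity one of the $2d$ points $x\pm\sqrt d\,\varepsilon\mathbf e_i$ lies outside $\Gamma$. By Fubini's theorem, the set of such $x$ in $[-R,R]^d$ has measure at most $2d^{3/2}\varepsilon(2R)^{d-1}$. Since $\sum_jn_j^2e^{-n_j}<\infty$, the assertion follows from the Borel--Cantelli lemma.

\emph{Propagation.} Fix a seed $x$ and $R\ge1$. Choose $j\ge j(R)$ such that a term of $g_j$ is at least $e^{-n_j}$ on $B(x,2e^{-n_j})$. Given $y\in B(x,R)$, take a line as in \eqref{eq:good} and a point $z$ on it in $B(x,e^{-n_j})$, with $z=y$ if $y$ lies in that ball. Apply Proposition~\ref{prop:line} to the restrictions of the $g_k$ to this line, with $I$ the segment of length $2e^{-n_j}$ centred at $z$. For $k\ge j$, it gives
\[
g_k(y)\ge e^{-n_k}
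\qquad\text{whenever}\qquad
\|y-z\|\le e^{-n_j}\sum_{i=j}^{k-1}\eta_i.
\]
The condition holds for all $y\in B(x,e^{-n_j})$ and all $k\ge j$. Thus $U$ contains every seed, and $f=0$ almost everywhere outside $U$. If $\sum_i\eta_i=\infty$, then, since $\|y-z\|\le R+1$, the condition holds throughout $B(x,R)$ for all large $k$. Seeds exist and $R$ is arbitrary, so $U=\R^d$ in that case.

\emph{Integrability.} Let $V$ be a ball on which $g_k\ge e^{-n_k}$ for all $k\ge k_1$. Then
\[
\lambda\bigl(V\cap\{f<\tfrac12e^{-n_k}\}\bigr)\le2e^{n_k}\|f-g_k\|_1\le2e^{-(H-1)n_k}.
\]
It follows that $f>0$ almost everywhere in $V$, and that
\[
\int_Vf^{-p}\dd x\le(2e^{n_{k_1}})^p\lambda(V)+\sum_{k\ge k_1}(2e^{An_k})^p\,2e^{-(H-1)n_k}<\infty.\qedhere
\]
\end{proof}

\section{Rates that constrain the support}\label{sec:lower}

\subsection{Unrestricted covariances}

\begin{theorem}[Universal lower bounds]\label{thm:lower}
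For $d,p\in\mathbb N$ there is a constant $C=C(d,p)$ such that the following statements hold for every density $f$ on $\R^d$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $E_m(f)\le\exp(-Cm/\log\log m)$ for all large $m$, then $f>0$ almost everywhere and $1/f\in\mathcal L^p_{\mathrm{loc}}(\R^d)$.
\item If $E_m(f)\le\exp(-C\sqrt m)$ for all large $m$, then $\{f>0\}$ differs by a null set from an open set $U$, and $1/f\in\mathcal L^p_{\mathrm{loc}}(U)$.
\end{enumerate}
Both statements remain true with $\inf_{g\in\mathcal M_m}\|f-g\|_1$ in place of $E_m(f)$.
\end{theorem}

\begin{proof}
Let $H$ be as in Theorem~\ref{thm:meta}, and take $C=25AH$. For large $k$, set
\[
m_k=\left\lceil\frac{n_k\log k}{8A}\right\rceil,\quad K_k=\frac{\log k}2\quad\text{in (a)};
\qquad
m_k=\left\lceil\frac{n_k^2}{8A^2}\right\rceil,\quad K_k=\frac{n_k}2\quad\text{in (b)}.
\]
In (a) we have $\log\log m_k\sim\log k$. In both cases, therefore, $E_{m_k}(f)<e^{-3Hn_k}$ for large $k$. Pinsker's inequality provides $g_k\in\mathcal M_{m_k}$ with $\|f-g_k\|_1\le e^{-Hn_k}$; under the $\mathcal L^1$ hypothesis this is immediate. Since $n_{k+1}=An_k$, we have $(m_k+m_{k+1})/n_k\le K_k/2$ for large $k$, so \eqref{eq:budget} holds eventually. Theorem~\ref{thm:meta} now gives (b). It also gives (a), because there
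\[
\sum_k\eta_k\ge\sum_k4^{-K_k}=\sum_kk^{-\log2}=\infty.\qedhere
\]
\end{proof}

Thus every density with a zero region satisfies $E_m(f)>\exp(-Cm/\log\log m)$ for infinitely many $m$. Every density carried by a nowhere dense set, including each fat Cantor density of \citet[Proposition~5.4]{Nguyen2026}, satisfies $E_m(f)>\exp(-C\sqrt m)$ for infinitely many $m$. For H\"older targets, fast approximation excludes even a single zero.

\begin{corollary}\label{cor:holder}
Let $f$ be a density on $\R^d$ that is locally H\"older continuous with exponent $\alpha\in(0,1]$. If the hypothesis of Theorem~\ref{thm:lower}\textnormal{(a)} holds with $p=\lceil d/\alpha\rceil$, then $f\in\mathcal F_{\mathrm{Ent}}$.
\end{corollary}

\begin{proof}
If $f(x_0)=0$, then $f(x)^{-p}\ge c\|x-x_0\|^{-d}$ near $x_0$ for some $c>0$, contrary to local integrability. So $f$ is strictly positive. Choose $g\in\mathcal M$ with $\KL(f\|g)<\infty$. Since $f\log_+(g/f)\le g$,
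\[
\int f\log_+f\le\int f\log_+(f/g)+\log_+\|g\|_\infty\le\KL(f\|g)+1+\log_+\|g\|_\infty<\infty.\qedhere
\]
\end{proof}

\subsection{A common covariance}

\begin{definition}
Let $\Lambda:\mathbb N\to[1,\infty)$ be nondecreasing, with $\Lambda(n)=o(n)$. A density $f$ on $\R^d$ belongs to $\mathcal C_\Lambda$ if there is an $M<\infty$ such that, for all large $n$, some GMM $g$ with at most $Mn\Lambda(n)$ components, all having the same covariance matrix, satisfies $\KL(f\|g)\le e^{-n}$. That matrix may depend on $n$.
\end{definition}

\begin{theorem}\label{thm:common}
If $\sum_n1/(n\Lambda(n))=\infty$, then every $f\in\mathcal C_\Lambda$ is positive almost everywhere, and $1/f\in\mathcal L^p_{\mathrm{loc}}(\R^d)$ for all $p\in\mathbb N$.
\end{theorem}

\begin{proof}
Fix $p$, let $H$ be as in Theorem~\ref{thm:meta}, and let $g_k$ be the approximant for $n=3Hn_k$. Then $\|f-g_k\|_1\le e^{-Hn_k}$. The sequence
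\[
K_k=1+3HM(1+A)\,\Lambda(3Hn_{k+1})
\]
is nondecreasing and is $o(n_k)$, and it satisfies \eqref{eq:budget} for large $k$. By Cauchy condensation, $\sum_k\eta_k=\sum_k1/K_k=\infty$. Theorem~\ref{thm:meta} applies.
\end{proof}

\section{Counterexamples}\label{sec:examples}

We now show that the rates in Section~\ref{sec:lower} are the right ones. It suffices to work on $\R$, since multiplying the target and its approximants by the standard Gaussian density on $\R^{d-1}$ preserves the divergence, the number of components and the property of having a common covariance.

Every example is the limit of a pointwise decreasing sequence of Gaussian sums. Suppose that $g_k\downarrow u$ with $\int u\ge1/2$, and put $f=u/\int u$ and $\bar g_k=g_k/\int g_k$. Then $f/\bar g_k\le\int g_k/\int u$, so
\begin{equation}\label{eq:monotone}
\KL(f\|\bar g_k)\le\log\frac{\int g_k}{\int u}\le2\int(g_k-u).
\end{equation}

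\subsection{Refinement from below}

The first lemma is a one-sided form of the standard discretisation of a Gaussian convolution by Poisson summation; compare \citet{MazyaSchmidt2007}. The second uses geometric grading towards finitely many points, a device familiar from \citet{Newman1964}.

\begin{lemma}[Splitting]\label{lem:split}
Let $\gamma=a\varphi_\sigma(\cdot-\mu)$, $0<s\le\sigma/2$ and $n\ge2$. There is a Gaussian sum $\gamma^*\le\gamma$ of mass at least $a(1-e^{-n})$ whose terms have width $s$ and centres in
\[
(s/\sqrt n)\,\mathbb Z\cap[\mu-2\sigma\sqrt n,\ \mu+2\sigma\sqrt n].
\]
\end{lemma}

\begin{proof}
Put $\Delta=s/\sqrt n$, and take $\tau$ and $\beta\ge3/4$ as in \eqref{eq:product}. Consider the series
\[
Q(t)=a\Delta\sum_{y\in\Delta\mathbb Z}\varphi_\tau(y-\mu)\varphi_s(t-y).
\]
By \eqref{eq:product} and Poisson summation,
\[
\left|\frac{Q(t)}{\gamma(t)}-1\right|\le2\sum_{i\ge1}e^{-2\pi^2\beta ni^2}\le e^{-4n}\qquad(t\in\R).
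\]
Delete the terms with $|y-\mu|>2\sigma\sqrt n$. Comparing their sum with an integral, and using $\tau\le\sigma$ and $\Delta\le\sigma/(2\sqrt n)$, we bound their total mass by
\[
a\exp\!\left(-\frac{(2\sigma\sqrt n-\Delta)^2}{2\sigma^2}\right)\le ae^{1-2n}.
\]
Let $\gamma^*$ be the remaining sum divided by $1+e^{-4n}$. Then $\gamma^*\le\gamma$, and its mass is at least $a(1-2e^{-4n}-e^{1-2n})\ge a(1-e^{-n})$.
\end{proof}

\begin{lemma}[Grading]\label{lem:grade}
Let $n\ge2$, and let $g$ be a Gaussian sum on $\R$ with mass at most $1$ and widths at most $4/\sqrt n$. Let $Z$ be a finite family of points with margins $w_z\in(0,1/2]$, and put $W=\sum_{z\in Z}\log(1/w_z)$. There is a Gaussian sum $g^*\le g$ with
\[
\#g^*\le\#g+150nW,\qquad\int(g-g^*)\le6We^{-n},
\]
in which the centre $\mu$ and width $\sigma$ of every term satisfy
\begin{equation}\label{eq:graded}
\sigma\sqrt n\le\max\{|\mu-z|,w_z\}\qquad\text{for all }z\in Z.
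\end{equation}
Every width in $g^*$ that does not occur in $g$ exceeds $\min_zw_z/(4\sqrt n)$.
\end{lemma}

\begin{proof}
Call $\rho=\sigma\sqrt n$ the \emph{reach} of a term, and call the term \emph{bad} if it violates \eqref{eq:graded}. In round $i=0,1,2,\dots$, apply Lemma~\ref{lem:split} with $s=2^{-i}/\sqrt n$ to every bad term with reach in $(2^{1-i},2^{2-i}]$, and merge terms that have the same centre and width. After round $i$, no bad term has reach greater than $2^{1-i}$. A bad term has reach greater than $\min_zw_z$, so none remains after finitely many rounds.

If a term is split in round $i$, then $|\mu-z|<\rho$ and $w_z<\rho\le2^{2-i}$ for some $z$. Its replacements have reach $2^{-i}>w_z/4$. Their centres lie in $(2^{-i}/n)\mathbb Z$, within $3\rho\le12\cdot2^{-i}$ of $z$. Each pair $(i,z)$ with $w_z<2^{2-i}$ thus accounts for at most $25n$ new terms. The number of these pairs is at most
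\[
\sum_{z\in Z}\bigl(3+\log_2(1/w_z)\bigr)\le6W.
\]
This also bounds the number of rounds in which a term is split, and each such round loses mass at most $e^{-n}$.
\end{proof}

\subsection{Densities at the two critical rates}

The construction keeps the centres out of a family of holes, and lets each hole shrink slightly at every stage. A retreat by $w$ costs only a factor $\log(1/w)$ in Lemma~\ref{lem:grade}, so the retreats can be made summable at little expense.

\begin{theorem}[Sharpness]\label{thm:examples}
There is an absolute constant $c>0$ with the following properties.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Some density $f\in C^\infty(\R)$ that vanishes outside $[0,1]$ satisfies
\[
E_m(f)\le\exp(-cm/\log\log m)\qquad\text{for all large }m.
\]
\item Some bounded density $f$ on $\R$ that vanishes outside a fat Cantor set satisfies
\[
E_m(f)\le\exp(-c\sqrt m)\qquad\text{for all large }m.
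\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k_0\ge4$ be a sufficiently large absolute integer. Enumerate $\mathbb Q\cap[0,1]$ as $(q_j)_{j>k_0}$, and put $\delta_j=\exp(-2^j)$. In case (a), the \emph{holes} at stage $k\ge k_0$ are $(-\infty,1/k)$ and $(1-1/k,\infty)$. In case (b), we add the holes
\[
\{t:|t-q_j|<\delta_j(1+1/k)\},\qquad k_0<j\le k.
\]
Holes may overlap. Let $Z_k$ be the family of their finite endpoints. The margin $w_z$ of $z\in Z_k$ is the distance by which that endpoint retreats at stage $k+1$, namely $1/(k(k+1))$ or $\delta_j/(k(k+1))$. For $k\ge k_0$, the sum $W_k=\sum_{z\in Z_k}\log(1/w_z)$ satisfies
\begin{equation}\label{eq:W}
W_k\le5\log k\quad\text{in (a)},
\qquad
W_k\le2k\log(k(k+1))+2\sum_{j=1}^k2^j\le5\cdot2^k\quad\text{in (b)}.
\end{equation}
A Gaussian sum is \emph{$k$-admissible} if none of its centres lies in a hole of stage $k$ and all its terms satisfy \eqref{eq:graded} with $n=2^k$ and $Z=Z_k$.

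\emph{The induction.} The Gaussian density $g_{k_0}$ with centre $1/2$ and width $2^{-k_0/2}/4$ is $k_0$-admissible. Suppose that $g_k\le g_{k_0}$ is $k$-admissible. We first check that
\begin{equation}\label{eq:leak}
\int_Gg_k\le\exp(-2^{k-1})\qquad\text{for every hole $G$ of stage }k+1.
\end{equation}
Suppose that $G$ comes from a hole of stage $k$. For a term of $g_k$ with centre $\mu$ and width $\sigma$, let $z$ be the endpoint of that earlier hole nearest to $\mu$. Then $\dist(\mu,G)=|\mu-z|+w_z\ge2^{k/2}\sigma$, and \eqref{eq:leak} follows from the Gaussian tail bound. If $G$ is new, then $|G|\le4\exp(-2^{k+1})$ and $g_k\le g_{k_0}\le2^{1+k/2}$, which again gives \eqref{eq:leak}.

The centres of $g_k$ lie in $[0,1]$, so by admissibility its widths are at most $2^{-k/2}$. Apply Lemma~\ref{lem:grade} with $n=2^{k+1}$ and $Z=Z_{k+1}$ to obtain $g_k^*\le g_k$. Delete the terms centred in holes of stage $k+1$, and call the result $g_{k+1}$. It is $(k+1)$-admissible.

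A term of $g_k^*$ centred in a hole $G$ of stage $k+1$ has at least one third of its mass in $G$. This is clear for a half-line. If $G$ is bounded, \eqref{eq:graded} at the nearer endpoint gives $\sigma\le|G|/2$, so $G$ contains $(\mu,\mu+\sigma)$ or $(\mu-\sigma,\mu)$, and $\int_0^1\varphi_1>1/3$. There are at most $k$ holes at stage $k+1$. By \eqref{eq:W}, \eqref{eq:leak} and $g_k^*\le g_k$, it follows for large $k_0$ that
\begin{equation}\label{eq:loss}
\int(g_k-g_{k+1})\le6W_{k+1}\exp(-2^{k+1})+3k\exp(-2^{k-1})\le\exp(-2^{k-2}).
\end{equation}

\emph{The rate.} By \eqref{eq:loss}, the limit $u$ of the $g_k$ has $\int u\ge1/2$. For $f=u/\int u$, inequality \eqref{eq:monotone} gives
\[
\KL(f\|\bar g_k)\le4\exp(-2^{k-2}).
\]
Moreover, $\#g_k\le1+150\sum_{k_0<j\le k}2^jW_j$. By \eqref{eq:W}, this is at most $C_02^k\log k$ in case (a) and at most $C_04^k$ in case (b), with $C_0$ absolute. Given a large $m$, choose the largest $k$ for which the relevant bound does not exceed $m$. Then $2^k$ is at least an absolute positive multiple of $m/\log\log m$ or of $\sqrt m$, respectively. Both rates follow.

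\emph{The support.} The density $f$ is bounded, since $u\le g_{k_0}$. By \eqref{eq:leak}, it vanishes almost everywhere outside $[0,1]$. In case (b), it vanishes almost everywhere outside
\[
T=[0,1]\setminus\bigcup_{j>k_0}(q_j-\delta_j,q_j+\delta_j).
\]
This set is compact, contains no rational number, and has positive measure because it carries $f$. It is therefore a fat Cantor set, and a modification of $f$ on a null set proves (b).

\emph{Smoothness in case \textnormal{(a)}.} By Lemma~\ref{lem:grade}, all widths in $g_k$ are at least $s_k=2^{-k/2}/(4k(k+1))$. The Fourier transform of $D_k=g_k-g_{k+1}$ is bounded in modulus both by $\exp(-2^{k-2})$ and by $2\exp(-s_{k+1}^2\xi^2/2)$, and hence by their geometric mean. Fourier inversion gives
\[
\|D_k^{(r)}\|_\infty\le C_r\exp(-2^{k-3})\,s_{k+1}^{-r-1}\qquad(r=0,1,2,\dots).
\]
These bounds are summable in $k$. Thus $u=g_{k_0}-\sum_kD_k$ is smooth, and it vanishes everywhere outside $[0,1]$.
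\end{proof}

\begin{remark}
The density in (a) belongs to the class $\mathcal F_{\mathrm{CSSA}}$ of \citet[Definition~4.14]{Nguyen2026}. Let $L$ be its Lipschitz constant, and partition $\{f>0\}$ into the maximal half-open dyadic intervals $Y$ with $L|Y|\le\inf_Yf$. Then $\sup_Yf\le2\inf_Yf$, and maximality gives $\sup_Yf\le4L|Y|$. On $Y$, use the scale $r_Y=|Y|/4$, comparison intervals that start at the given point and extend towards the farther end of $Y$, and equal subdivisions with empty remainder. The local log-oscillations are at most $\log2$, and
\[
\sum_Y\log_+(1/r_Y)\int_Yf\le\int_0^1f\log_+(16L/f)<\infty.
\]
So both summability conditions in that definition hold.
\end{remark}

\subsection{Common variances and subsequences}

The last result shows that the series test in Theorem~\ref{thm:common} is exact, and that ``for all large $m$'' in Theorem~\ref{thm:lower} cannot be replaced by ``for infinitely many $m$''.

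\begin{proposition}\label{prop:common}
\leavevmode
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\sum_n1/(n\Lambda(n))<\infty$, then $\mathcal C_\Lambda$ contains a bounded compactly supported density on $\R$.
\item For every positive sequence $\varepsilon_m\to0$, there is a bounded density $f$ on $\R$, carried by a compact nowhere dense set, such that $E_m(f)\le\exp(-\varepsilon_mm^2)$ for infinitely many $m$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $(w_k)_{k\ge1}$ be positive, nonincreasing and summable, and let $N_1\ge4$ and $N_{k+1}\ge4N_k$. Put $s_k=w_k/\sqrt{N_k}$ and $R=2\sum_kw_k$. Start from $g_1=\varphi_{s_1}$. To obtain $g_{k+1}$, apply Lemma~\ref{lem:split} with $s=s_{k+1}$ and $n=N_k$ to each term of $g_k$, and merge terms with equal centres. This step moves centres by at most $2w_k$, so all centres remain in $[-R,R]$. As $s_k\to0$, the limit $u$ vanishes outside $[-R,R]$. Step $k$ loses mass at most $e^{-N_k}$. For $k\ge2$, counting lattice points and using \eqref{eq:monotone} therefore gives
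\begin{equation}\label{eq:common}
\#g_k\le1+\frac{2R\sqrt{N_{k-1}N_k}}{w_k},
\qquad
\KL(f\|\bar g_k)\le4e^{-N_k}.
\end{equation}

For (a), take $N_k=4^{k+1}$ and $w_k=1/\Lambda(4^{k-1})$, which is summable by Cauchy condensation. If $4^{k-1}\le n<4^k$ and $k\ge2$, then $\bar g_k$ has at most $1+32Rn\Lambda(n)$ components, all of width $s_k$, and its error is at most $e^{-n}$.

For (b), take $w_k=2^{-k}$, so that $R=2$ and $\#g_k\le m_k=\lfloor2^{k+3}\sqrt{N_{k-1}N_k}\rfloor$. For $k\ge2$, choose $N_k$ so large that $4^{k+3}N_{k-1}\varepsilon_{m_k}\le1/2$. Then $\varepsilon_{m_k}m_k^2\le N_k/2$. Finally, enumerate the rationals and, for each $k$, set $u$ equal to zero on an open interval about the $k$-th rational, chosen to carry mass at most $e^{-N_k}$. We must check that this can be done without spoiling the approximants.

To do so, choose the intervals during the recursion. Once $N_k$ is fixed, choose an open interval $G_k$, centred at the $k$-th rational, with $\int_{3G_k}g_1\le e^{-N_k}/6$. Require of every later $N_i$ that $s_i\sqrt{N_i}\le2^{-i}\min_{k<i}|G_k|/8$; that is, replace $w_i=2^{-i}$ by
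\[
w_i=2^{-i}\min\bigl\{1,\ \min_{k<i}|G_k|/8\bigr\}.
\]
This number is fixed before $N_i$ is chosen. Accordingly, put $m_i=\lfloor8\sqrt{N_{i-1}N_i}/w_i\rfloor$ and take $N_i$ so large that $64N_{i-1}w_i^{-2}\varepsilon_{m_i}\le1/2$. Then still $R\le2$, $\#g_i\le m_i$ and $\varepsilon_{m_i}m_i^2\le N_i/2$. On forming $g_{k+1}$, delete its terms centred in $2G_k$. Each has at least one third of its mass in $3G_k$, so the additional loss is at most $e^{-N_k}/2$. All later displacements of centres total at most $2\sum_{i>k}w_i\le|G_k|/4$, so the later centres stay at distance at least $|G_k|/4$ from $G_k$. Hence the limit $u$ vanishes on every $G_k$, and it is carried by the compact nowhere dense set $[-2,2]\setminus\bigcup_kG_k$. By \eqref{eq:monotone}, for $k\ge2$,
\[
E_{m_k}(f)\le6e^{-N_k}\le e^{-N_k/2}\le\exp(-\varepsilon_{m_k}m_k^2).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

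Zero regions and nowhere dense supports are compatible with KL approximation by finite GMMs, but each limits the rate that can hold for all large $m$. The limits are $\exp(-\Theta(m/\log\log m))$ and $\exp(-\Theta(\sqrt m))$, respectively, in every dimension. The lower bounds need only $\mathcal L^1$ approximation, so the same thresholds hold in total variation.

Several questions are left open. The constants in Theorems~\ref{thm:lower} and~\ref{thm:examples} do not match. For $d\ge2$, our extremal densities are supported in a slab. A product of one-dimensional examples is compactly supported and has rate $\exp(-c_dm^{1/d}/\log\log m)$, and we do not know whether this is the fastest rate for compact support. Lastly, Lemma~\ref{lem:inherit} uses the nonnegativity of the weights, and it is natural to ask whether signed Gaussian sums obey the same thresholds.

\appendix

\section{Auxiliary results}\label{app:aux}

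A finite signed measure on $\R$ has \emph{type $r$} if $\R$ can be partitioned into at most $r+1$ intervals, singletons allowed, on each of which the measure is nonnegative or nonpositive. A continuous integrable function with at most $r$ sign changes is the density of a measure of type $r$.

\begin{theorem}[Variation-diminishing property]\label{thm:vd}
If $\nu$ has type $r$ and $s>0$, then $\nu*\varphi_s$ has at most $r$ sign changes.
\end{theorem}

\begin{lemma}\label{lem:signs}
Let $\nu$ be a finite nonnegative measure on $\R$, let $s>\sigma_1\ge\dots\ge\sigma_n>0$, and let $c_i,\mu_i\in\R$. Then
\[
\nu*\varphi_s+\sum_{i=1}^nc_i\varphi_{\sigma_i}(\cdot-\mu_i)
\]
has at most $2n$ sign changes.
\end{lemma}

\begin{proof}
Put $\nu_0=\nu$ and $\sigma_0=s$. Form $\nu_i$ by convolving $\nu_{i-1}$ with the centred Gaussian law of variance $\sigma_{i-1}^2-\sigma_i^2$, which may be zero, and then adding an atom of weight $c_i$ at $\mu_i$. The convolution preserves the type by Theorem~\ref{thm:vd}, and the atom raises it by at most two. Thus $\nu_n$ has type $2n$. The function in the statement equals $\nu_n*\varphi_{\sigma_n}$, so Theorem~\ref{thm:vd} applies once more.
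\end{proof}

\begin{remark}
Theorem~\ref{thm:vd} is a classical consequence of the total positivity of the Gaussian kernel; see \citet[Chapter~5]{Karlin1968}. The proof of Lemma~\ref{lem:signs} adapts the argument by which \citet{KMV2010} bound the number of zeros of a linear combination of Gaussians. Here the induction starts from an arbitrary nonnegative measure.
\end{remark}

\end{document}
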